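# Weighted Approximate Controllability of the Heat Equation on a Half-Plane with a Point-Wise Control and an Arbitrarily Small Boundary Leak

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $w_t=\Delta w$, $w_{x_1}(0,x_2,t)=\beta(x_2)w(0,x_2,t)+u(t)\delta(x_2-p)$, $x_1>0$, $x_2\in\mathbb R$, with a scalar control $u\in L^\infty(0,T)$. For $\beta=0$, Fardigola and Khalina proved that the states approximately reachable from $0$ are exactly the functions radial about the control point. We show that on bounded sets this obstruction is removed by every nonzero bounded compactly supported $\beta\ge0$, however small, provided that $p$ avoids a countable subset of the interior of the convex hull of $\operatorname{supp}\beta$. The extent of the improvement is found exactly. For such $p$, and for nondecreasing $h$ that are convex in $\ln r$, the reachable set is dense in $L^2(e^{-2h(|x|)}dx)$ iff $\int_1^\infty h(r)r^{-2}dr=\infty$. If the integral converges, no finite number of boundary point controls suffices. If it diverges, $\beta\neq0$ is even and $p=0$, the closure of the set reachable from $0$ consists of all functions even in $x_2$. In a three-dimensional half-space, density with a given exponential weight fails for all sufficiently small $\beta$ supported in a given disc.

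*Key words:* heat equation, approximate controllability, half-plane, point-wise control, Robin condition, quasi-analyticity.

## 1. Introduction

This paper asks how much of the temperature of a half-plane can be prescribed by one scalar control acting at one fixed boundary point. Null-controllability fails even when the whole boundary is controlled [12], so the natural question is the approximate one.

For a self-adjoint generator, finitely many scalar controls give approximate controllability only if the spectral multiplicity is finite [7]. On a bounded domain this obstacle can be removed by a small perturbation, because eigenvalues are generically simple [13]. On a half-plane the spectrum is continuous and has infinite multiplicity, and compactly supported perturbations do not change this.

Point-wise controls on a half-plane were studied by Fardigola and Khalina, for the Dirichlet condition in [5] and for the Neumann condition in [6]. By [6, Theorems 3.13 and 3.14], the closure of the set reachable from $0$ in the Neumann case is the space of radial functions. This obstruction is local: it excludes even regional controllability, in the sense of [3], on every open set. Similarly, the temperature at finitely many points of the free plane never determines a compactly supported initial state [1]. Uniqueness results with one observation point are known in one space dimension, see, e.g., [8].

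We examine how far the conclusion of [6] improves if the insulation leaks slightly. The system is

$$w_t=\Delta w,\qquad x_1>0,\ x_2\in\mathbb R,\ t\in(0,T),\tag{1.1}$$

$$w_{x_1}(0,x_2,t)=\beta(x_2)\,w(0,x_2,t)+u(t)\,\delta(x_2-p),\tag{1.2}$$

$$w(\cdot,0)=w^0.\tag{1.3}$$

Here $u\in L^\infty(0,T)$, $p\in\mathbb R$, and throughout the paper

$$\beta\in L^\infty(\mathbb R),\qquad \beta\ge0,\qquad \operatorname{supp}\beta\ \text{is compact}.$$

The case $\beta=0$, $p=0$ is the system of [6].

Section 2 contains notation and basic facts on the resolvent. Section 3 states the following results:

1. a necessary and sufficient condition on a regular weight for approximate controllability, for every $\beta\ne0$ and every $p$ outside a countable set $Z_\beta$ (Theorem 3.2), and hence approximate controllability on bounded sets (Corollary 3.3);
2. the underlying uniqueness theorem for observation at one such point (Theorem 3.4);
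3. the closure of the reachable set for a symmetric leak, which shows that exceptional points can occur (Theorem 3.5);
4. the failure of approximate controllability beyond the threshold in 1, for any finite number of boundary point controls (Theorem 3.6);
5. the failure of the three-dimensional analogue for exponential weights and small $\beta$ (Theorem 3.7).

Section 4 studies the resolvent near zero energy. Section 5 gives an example, and Section 6 completes the proofs.

The mechanism is as follows. In two dimensions the free resolvent kernel is an affine function of $\ln z$, with coefficients entire in $z$. Each interaction with the leak produces one more power of $\ln z$. Thus the single identity saying that the observation vanishes splits into infinitely many identities. We solve these by a rank argument of Kalman type over formal power series.

Several ingredients are classical. Low-energy expansions with coefficients rational in the logarithm go back to Vainberg [14]. The related algebraic structure of the logarithmic sheets was used by Christiansen and Hislop to study resonances [2]. Our count of boundary zeros adapts the nodal-line argument known for Steklov eigenfunctions [10]. To our knowledge, these ideas have not been used to obtain controllability from one point. The proofs are by duality and give no estimate of the size of the controls.

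## 2. Notation and preliminary results

Put $\Omega=(0,\infty)\times\mathbb R$, and let $\|\cdot\|$ be the norm of $L^2(\Omega)$. A boundary point $(0,s)$ is written as $s$, so that $|x-s|^2=x_1^2+(x_2-s)^2$. As in [6], a function on $\Omega$ is identified with its extension to $\mathbb R^2$ that is even in $x_1$. Functions are complex-valued unless stated otherwise. Since the system has real coefficients, the results also hold for real states and controls.

Fix a compact interval $\Gamma$ of length $d>0$ containing $\operatorname{supp}\beta$ and all control points, and put $X=C(\Gamma)$. For $\beta\ne0$, let $[\alpha_-,\alpha_+]$ be the convex hull of the essential support of $\beta$. The facts we use about the Bessel functions $J_0,Y_0,I_m,K_m$ can be found in [15].

Let $A\ge0$ be the self-adjoint operator in $L^2(\Omega)$ defined by the form

$$\int_\Omega|\nabla v|^2dx+\int_\Gamma\beta|v|^2ds,\qquad v\in H^1(\Omega).$$

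For $\varphi\in L^2(\Omega)$ and $z\notin(-\infty,0]$, write $v_z=(A+z)^{-1}\varphi$. This function solves

$$(-\Delta+z)v+2\beta v\,\delta(x_1)=\varphi\quad\text{in }\mathscr S'(\mathbb R^2).\tag{2.1}$$

For $|\arg\kappa|<\pi$, put

$$E_\kappa(r)=\frac1\pi K_0(\kappa r),\qquad (S_\kappa f)(x)=\int_\Gamma E_\kappa(|x-s|)\beta(s)f(s)\,ds.$$

Then $(-\Delta+\kappa^2)S_\kappa f=2\beta f\,\delta(x_1)$. Restricting to $\Gamma$, we also regard $S_\kappa$ as a compact operator in $X$, holomorphic in $\kappa$. For $\operatorname{Re}\kappa>0$, let $R_\kappa=(-\Delta+\kappa^2)^{-1}$ on $\mathbb R^2$. At boundary points,

$$(R_\kappa\varphi)(s)=\int_\Omega E_\kappa(|x-s|)\varphi(x)\,dx.$$

**Lemma 2.1.**

(i) *If $\operatorname{Re}\kappa>0$ and $z=\kappa^2$, then $v_z$ is continuous, $\sup|v_z|\le C_\kappa\|\varphi\|$, and*

$$v_z=R_\kappa\varphi-S_\kappa v_z.\tag{2.2}$$

*For real $\kappa>2\|\beta\|_\infty$ one can take $C_\kappa=C/\kappa$.*

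(ii) *The operator $1+S_\kappa$ is invertible in $X$ for all $\kappa>0$, and for all $\kappa$ outside a discrete subset $\Sigma$ of $\{|\arg\kappa|<\pi\}$.*

(iii) *For $z>0$, the function $v_z$ is the only bounded continuous solution to (2.1).*

(iv) *The operator $A$ has no eigenvalues.*

*Proof.* (i) Formula (2.2) follows from (2.1), since $-\Delta+z$ is injective on $\mathscr S'$. The trace of $v_z$ lies in $L^2(\Gamma)$, and both $R_\kappa$ and $S_\kappa$ map $L^2$ boundedly into the bounded continuous functions. For $\kappa>0$ we have $|R_\kappa\varphi|\le C\kappa^{-1}\|\varphi\|$ and $|S_\kappa f|\le\kappa^{-1}\|\beta\|_\infty\|f\|_X$. This gives the last claim.

(ii) For $\kappa>0$ the function $E_\kappa(|s|)$ has the positive Fourier transform $(\kappa^2+\xi^2)^{-1/2}$. If $f+S_\kappa f=0$, integration against $\beta\bar f$ gives $\beta f=0$, and so $f=0$. The Fredholm alternative and the analytic Fredholm theorem now apply.

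(iii) Every bounded continuous solution satisfies (2.2), which determines it by (ii).

(iv) The form shows that $0$ is not an eigenvalue. An eigenfunction with a positive eigenvalue is an $L^2$ solution to the Helmholtz equation in the connected set $\mathbb R^2\setminus\Gamma$. It vanishes near infinity by Rellich's lemma, and then everywhere by analyticity. ∎

Apply (i) to $(A+\kappa^2)e^{-tA}\varphi$ with $\kappa^2=t^{-1}+4\|\beta\|_\infty^2$. This gives

$$\sup|e^{-tA}\varphi|\le C(1+t^{-1/2})\|\varphi\|.\tag{2.3}$$

Hence there is $G^p_t\in L^2(\Omega)$, with $\|G_t^p\|\le C(1+t^{-1/2})$, such that

$$y(t):=(e^{-tA}\varphi)(p)=\int_\Omega G_t^p\,\varphi\,dx.$$

The observation $y$ is analytic for $t>0$, and

$$v_z(p)=\int_0^\infty e^{-zt}y(t)\,dt,\qquad z>0.\tag{2.4}$$

## 3. Problem formulation and main results

For $w^0\in L^2(\Omega)$, the transposition solution to (1.1)–(1.3) is

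$$w(\cdot,t)=e^{-tA}w^0-\int_0^tG^p_\tau\,u(t-\tau)\,d\tau\in L^2(\Omega).\tag{3.1}$$

For $\beta=0$ and $p=0$ we have $G^p_\tau(x)=(2\pi\tau)^{-1}e^{-|x|^2/(4\tau)}$, and (3.1) is the solution used in [6]. Let $\mathcal R_T(w^0)$ be the set of end states $w(\cdot,T)$ obtained with $u\in L^\infty(0,T)$. It is a translate of the linear space $\mathcal R_T(0)$.

**Definition 3.1.** A *weight* is a continuous nondecreasing function $h:[0,\infty)\to[0,\infty)$. It is *regular* if $h(e^\tau)$ is convex for large $\tau$. The space $L^2_{\pm h}$ consists of all $f$ with $e^{\pm h(|x|)}f\in L^2(\Omega)$, with the natural norm.

Thus $L^2_h\subset L^2(\Omega)\subset L^2_{-h}$, and $L^2_h$ is dual to $L^2_{-h}$ under the pairing $\int_\Omega f\varphi\,dx$. The decisive condition is

$$\int_1^\infty\frac{h(r)}{r^2}\,dr=\infty.\tag{3.2}$$

All statements of this section are proved in Section 6.

### 3.1. Approximate controllability

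In Section 4 we assign to each $\beta\ne0$ an at most countable set $Z_\beta\subset(\alpha_-,\alpha_+)$. In particular, every $p\le\alpha_-$ and every $p\ge\alpha_+$ lies outside $Z_\beta$.

**Theorem 3.2.** *Let $\beta\neq0$, $p\notin Z_\beta$, $T>0$, $w^0\in L^2(\Omega)$, and let $h$ be a regular weight. Then $\mathcal R_T(w^0)$ is dense in $L^2_{-h}$ iff (3.2) holds.*

**Corollary 3.3.** *Let $\beta\ne0$, $p\notin Z_\beta$, $T>0$, and let $\omega\subset\Omega$ be bounded and measurable. For all $w^0\in L^2(\Omega)$, $w^T\in L^2(\omega)$ and $\varepsilon>0$, there is $u\in L^\infty(0,T)$ such that $\|w(\cdot,T)-w^T\|_{L^2(\omega)}<\varepsilon$.*

Sufficiency in Theorem 3.2 comes from the next result. It shows, in particular, that one thermometer determines every compactly supported initial temperature.

**Theorem 3.4.** *Let $\beta\ne0$, $p\notin Z_\beta$, and let $h$ be a regular weight satisfying (3.2). If $\varphi\in L^2_h$ and*

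$$(e^{-tA}\varphi)(p)=O(t^{-n})\quad\text{as }t\to\infty\quad\text{for every }n,\tag{3.3}$$

*then $\varphi=0$.*

The restriction on $p$ cannot simply be omitted, because a symmetry may survive the perturbation. In that case the symmetry is the only obstruction.

**Theorem 3.5.** *Let $\beta\ne0$ be even, $p=0$, $T>0$, and let $h$ be a regular weight satisfying (3.2). Then the closure of $\mathcal R_T(0)$ in $L^2_{-h}$ is the subspace of all functions even in $x_2$.*

We do not know whether the conclusion of Theorem 3.2 can fail at a point of $Z_\beta$ that is not a centre of symmetry of $\beta$.

### 3.2. Lack of approximate controllability

In the next two theorems, the control term in (1.2) is replaced by $\sum_{i=1}^Nu_i(t)\delta(\cdot-p_i)$, with arbitrary boundary points $p_i$ and independent controls $u_i\in L^\infty(0,T)$.

**Theorem 3.6.** *Let $h$ be a weight, regular or not, for which (3.2) fails. Then for all $\beta$, $N$ and $T$, the closure of $\mathcal R_T(0)$ in $L^2_{-h}$ has infinite codimension.*

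By Theorem 3.2, the weight $h(r)=\theta r$, $\theta>0$, is admissible on the half-plane however small the leak is. This is false in dimension three.

**Theorem 3.7.** *Consider the same system in $(0,\infty)\times\mathbb R^2$. Let $\operatorname{supp}\beta$ and $p_1,\dots,p_N$ lie in a closed boundary disc of diameter $d$. Let $h(r)=\theta r$ with $\theta>0$, and suppose that $2d\,e^{2\theta d}\|\beta\|_\infty\le1$. Then for every $T>0$ the closure of $\mathcal R_T(0)$ in $L^2_{-h}$ has infinite codimension.*

## 4. Properties of the resolvent near the origin

In this section $\beta\neq0$. Put

$$z=\kappa^2,\qquad \ell=\ell(\kappa)=-\frac1\pi\Big(\ln\frac{d\kappa}2+\gamma\Big),$$

where $\gamma$ is Euler's constant. The series for $K_0$ gives $E_\kappa(r)=E^0(r,z)+\ell E^1(r,z)$, where

$$E^0(r,z)=\frac1\pi\sum_{j=0}^\infty\frac{(zr^2/4)^j}{(j!)^2}\Big(\eta_j+\ln\frac dr\Big),\qquad E^1(r,z)=\sum_{j=0}^\infty\frac{(zr^2/4)^j}{(j!)^2}=I_0(\kappa r).\tag{4.1}$$

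Here $\eta_0=0$ and $\eta_j=1+\dots+1/j$. Accordingly, $S_\kappa=S^0(z)+\ell S^1(z)$, where $S^0$ and $S^1$ are entire families of compact operators in $X$.

The kernel $\ln(d/|s-s'|)$ is positive semidefinite on $\Gamma$. Indeed, the Fourier transform of $\max\{\ln(d/|s|),0\}$ is $2\xi^{-1}\int_0^{d\xi}t^{-1}\sin t\,dt>0$. As in Lemma 2.1(ii), $1+S^0(0)$ is therefore invertible. Hence

$$B(z)=(1+S^0(z))^{-1}$$

is meromorphic in $\mathbb C$ and holomorphic at $0$.

We first study the solutions at zero energy. For a real polynomial $P$, put $U_P=B(0)P$, and extend it from $\Gamma$ to $\mathbb R^2$ by

$$U_P(x)=\operatorname{Re}P(x_2+ix_1)+\frac1\pi\int_\Gamma\ln\frac{|x-s|}d\,\beta(s)U_P(s)\,ds.\tag{4.2}$$

This function is real, continuous, even in $x_1$, and satisfies $\Delta U_P=2\beta U_P\,\delta(x_1)$. Since $P=U_P+S^0(0)U_P$ on $\Gamma$, we have

$$\int_\Gamma\beta PU_P\,ds\ge\int_\Gamma\beta U_P^2\,ds>0\qquad\text{for }P\ne0.\tag{4.3}$$

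The last inequality is strict because $\beta U_P=0$ would give $U_P=P$ on $\Gamma$, hence $\beta P=0$.

By (4.3), the map $P\mapsto(\int\beta s^jU_P\,ds)_{0\le j<n}$ is injective on polynomials of degree less than $n$, and so maps them onto $\mathbb R^n$. Therefore the polynomials of degree at most $n$ satisfying

$$\int_\Gamma\beta s^jU_P\,ds=0,\qquad0\le j<n,\tag{4.4}$$

are the multiples of one monic polynomial $P_n$ of degree $n$. Put

$$U_n=U_{P_n},\qquad Z_\beta=\bigcup_{n\ge1}\{s\in\mathbb R: U_n(s)=0\}.$$

For $n\ge1$ we have $\int\beta U_n\,ds=0$, so $d$ drops out of (4.2). Thus $Z_\beta$ does not depend on the choice of $\Gamma$.

**Theorem 4.1.** *For each $n\ge0$, the function $U_n$ has exactly $n$ zeros on the boundary line, and they lie in $(\alpha_-,\alpha_+)$.*

*Proof.* **Step 1.** *Every component of $\{x\in\overline\Omega:\pm U_P(x)>0\}$ is unbounded.* Otherwise, the union of such a component with its mirror image is a bounded open subset of $\mathbb R^2$. The function $\pm U_P$ is positive and subharmonic there and vanishes on its boundary. This contradicts the maximum principle.

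**Step 2.** *We have $U_0>0$ on $\overline\Omega$.* By (4.3), $\int\beta U_0\,ds>0$, so $U_0\to+\infty$ at infinity. Step 1 gives $U_0\ge0$, and then $U_0>0$ in $\Omega$.

Suppose that $U_0(q)=0$ at a boundary point $q$. Harnack's inequality for the half-plane gives $U_0(x)\ge x_1U_0(1,x_2)$ for $0<x_1\le1$. So the mean of $U_0$ over the circle $|x-q|=r$ is at least $cr$ for small $r$, with $c>0$. By Jensen's formula and continuity, the same mean equals

$$\frac1\pi\int_{|s-q|<r}\ln\frac r{|s-q|}\,\beta(s)U_0(s)\,ds=o(r).$$

This is a contradiction. In particular, the theorem holds for $n=0$.

**Step 3.** *If $\deg P=n\ge1$, then $U_P$ has at most $n$ sign changes on the boundary line.* Let $U_P$ take nonzero values of alternating signs at $s_0<\dots<s_m$. On the semicircle $x_2+ix_1=\varrho e^{i\vartheta}$, the function $\varrho^{-n}U_P$ converges in $C^1[0,\pi]$ to a nonzero multiple of $\cos n\vartheta$ as $\varrho\to\infty$. For large $\varrho$ it therefore has exactly $n$ zeros there.

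By Step 1, each $s_j$ can be joined to this semicircle by an arc in the closed half-disc on which $U_P$ keeps its sign. Consecutive arcs are disjoint, so their endpoints on the semicircle come in the same order as the points $s_j$. Hence $m\le n$.

**Step 4.** Let $n\ge1$. The function $U_n$ has at least $n$ sign changes in $(\alpha_-,\alpha_+)$. Otherwise there is a nonzero polynomial $Q$ of degree less than $n$ with $QU_n\ge0$ there. Then $\int\beta QU_n\,ds>0$ by (4.3), contrary to (4.4). Choose points $s_0<\dots<s_n$ of alternating sign in this interval.

If $U_n(q)=0$ for some $q>s_n$, then $U_n-\varepsilon\operatorname{sgn}(U_n(s_n))U_0$ has at least $n+1$ sign changes for small $\varepsilon>0$. This contradicts Step 3. Zeros to the left of $s_0$ are excluded in the same way.

Suppose that some $(s_{j-1},s_j)$ contains two zeros $q<q'$. If $U_n$ vanished on $(q,q')$, it would be harmonic near that segment with zero Cauchy data, and so vanish identically. Hence $U_n(s^*)\ne0$ for some $s^*\in(q,q')$. Then $U_n-\varepsilon\operatorname{sgn}(U_n(s^*))U_0$ has at least $n+2$ sign changes, again contradicting Step 3. So each $(s_{j-1},s_j)$ contains exactly one zero. ∎

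The following lemma is the rank argument. In each infinite sum below, only finitely many terms contribute to any given power of $z$.

**Lemma 4.2.** *Let $a=(a_m)$, $b=(b_m)$ and $M=(M_{mj})$, $m,j\ge0$, have entries in $\mathbb C[[z]]$. Let $D=\operatorname{diag}(\sigma_mz^{\nu_m})$, with nonzero constants $\sigma_m$ and integers $0\le\nu_0<\nu_1<\cdots$. Suppose that for every $n\ge0$ the square matrix with rows*

$$(b_m,M_{m0},\dots,M_{m,n-1}),\qquad m=0,\dots,n,\tag{4.5}$$

*is invertible at $z=0$. If $a^\top(DM)^nDb=0$ for all $n\ge0$, then $a=0$.*

*Proof.* Let $V$ be the set of sequences $c=(c_m)$ in $\mathbb C[[z]]$ such that the order of $c_m$ at $0$ tends to infinity and $a^\top(DM)^nc=0$ for all $n\ge0$. It is a $\mathbb C[[z]]$-module that contains $Db$ and is invariant under $DM$. If all entries of $c\in V$ are divisible by $z$, then $c/z\in V$.

We construct $c^n\in V$ such that $c^n(0)$ is the $n$-th unit vector. Let $n\ge0$, and suppose that $c^0,\dots,c^{n-1}$ have been found. The entries with indices $0,\dots,n$ of the sequences $b,Mc^0,\dots,Mc^{n-1}$ form a matrix that agrees with (4.5) at $z=0$. It is therefore invertible over $\mathbb C[[z]]$. So some $\mathbb C[[z]]$-linear combination $f$ of these sequences has $f_0=\dots=f_{n-1}=0$ and $f_n=1$. We have $Df\in V$. Since $\nu_m>\nu_n$ for $m>n$, the sequence $c^n=\sigma_n^{-1}z^{-\nu_n}Df$ has the required properties.

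If $a\ne0$, write $a=z^q\tilde a$ with $\tilde a(0)\ne0$. Putting $z=0$ in $\tilde a^\top c^n=0$ gives $\tilde a_n(0)=0$ for every $n$, a contradiction. ∎

Call $\varphi$ *rapidly decreasing* if $(1+|x|)^n\varphi\in L^2(\Omega)$ for all $n$. For such $\varphi$, termwise integration of (4.1) defines formal series

$$F^i(z)(s)=\int_\Omega E^i(|x-s|,z)\varphi(x)\,dx,\qquad F^i\in X[[z]],\quad i=0,1.$$

Identifying $S^i$ and $B$ with their Taylor series, we put

$$g=F^1-S^1BF^0\in X[[z]].\tag{4.6}$$

**Lemma 4.3.** *If $\varphi$ is rapidly decreasing and satisfies (3.3), then*

$$\big((BS^1)^nBg\big)(p)=0\quad\text{in }\mathbb C[[z]],\qquad n\ge0.\tag{4.7}$$

*Proof.* Regard $\ell$ as an independent variable and write

$$1+S^0+\ell S^1=\sum_jz^jL_j(\ell),\qquad F^0+\ell F^1=\sum_jz^jF_j(\ell).$$

Since $S^1(0)f$ is the constant $\int\beta f\,ds$, we have

$$L_0(\ell)^{-1}f=B(0)f-\frac{\ell\,U_0}{1+m_0\ell}\int_\Gamma\beta\,B(0)f\,ds,\qquad m_0=\int_\Gamma\beta U_0\,ds>0.$$

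This operator is bounded uniformly in $\ell\ge0$. The recursion $\sum_{i\le j}L_{j-i}V_i=F_j$ defines $X$-valued rational functions $V_j(\ell)$ whose only possible finite pole is $-1/m_0$.

Now let $z\to0^+$ and $\ell=\ell(\sqrt z)$. Then $\ell\to+\infty$, and $z$ is a constant multiple of $e^{-2\pi\ell}$. For $n\ge1$, the series for $K_0(\rho)$ truncated to $j<n$ has a remainder bounded by $C_n\rho^{2n}(1+|\ln\rho|)$ for all $\rho>0$. Hence

$$R_\kappa\varphi=\sum_{j<n}z^jF_j(\ell)+O(z^n\ell)\quad\text{in }X.$$

Also $1+S_\kappa=L_0(\ell)+O(z\ell)$, so its inverse remains bounded. By (2.2) and the recursion,

$$v_z=\sum_{j<n}z^jV_j(\ell)+O(z^n\ell^{C_n})\quad\text{in }X.$$

By (2.4) and (3.3), $v_z(p)$ is a $C^\infty$ function of $z\in[0,\infty)$. Let $\sum c_jz^j$ be its Taylor series at $0$. Suppose that $V_i(\ell)(p)\equiv c_i$ for $i<j$. Comparing the two expansions gives

$$V_j(\ell)(p)-c_j=O(\ell^Ce^{-2\pi\ell}),\qquad\ell\to+\infty.$$

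A rational function with this decay is zero. By induction, every $V_j(\ell)(p)$ is independent of $\ell$.

Expand each $V_j$ at $\ell=0$ and write $\sum_jz^jV_j(\ell)=\sum_n\ell^nV^{(n)}(z)$ in $X[[z,\ell]]$. Then $V^{(n)}(p)=0$ for $n\ge1$. Comparing powers of $\ell$ in

$$(1+S^0+\ell S^1)\sum_n\ell^nV^{(n)}=F^0+\ell F^1$$

gives $V^{(0)}=BF^0$ and $V^{(n+1)}=(-BS^1)^nBg$ for $n\geq0$. This proves (4.7). ∎

**Theorem 4.4.** *Let $\varphi$ be rapidly decreasing and satisfy (3.3). Suppose that either*

(a) *$p\notin Z_\beta$, or*

(b) *$p=0$, $\Gamma=-\Gamma$, and $\beta$ and $\varphi$ are even in $x_2$.*

*Then $g=0$.*

*Proof.* Put $\sigma_0=1$, $\sigma_m=2(-1/4)^m/(m!)^2$ for $m\ge1$, and

$$\psi_m(x,z)=\operatorname{Re}(x_2+ix_1)^m\sum_{j=0}^\infty\frac{m!\,(z|x|^2/4)^j}{j!\,(m+j)!}.$$

With $\vartheta=\arg(x_2+ix_1)$, the addition formula

$$I_0(\kappa|x-s|)=\sum_{m\in\mathbb Z}(-1)^mI_m(\kappa|x|)I_m(\kappa s)\cos m\vartheta$$

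takes the form

$$E^1(|x-s|,z)=\sum_{m\ge0}\sigma_mz^m\psi_m(x,z)\psi_m(s,z).$$

Therefore

$$S^1f=\sum_m\sigma_mz^m\psi_m\int_\Gamma\beta\psi_mf\,ds,\qquad g=\sum_m\sigma_mz^ma_m\psi_m,$$

where

$$a_m=\int_\Omega\varphi\psi_m\,dx-\int_\Gamma\beta\psi_m\,BF^0\,ds\in\mathbb C[[z]].$$

Put

$$b_m=(B\psi_m)(p),\qquad M_{mj}=\int_\Gamma\beta\psi_j\,B\psi_m\,ds,\qquad D=\operatorname{diag}(\sigma_mz^m).$$

Then (4.7) reads $a^\top(DM)^nDb=0$. It remains to check the rank condition of Lemma 4.2.

(a) We have $\psi_m(s,0)=s^m$, and the matrix (4.5) is real at $z=0$. The coefficients of a vanishing real linear combination of its rows define a polynomial $P$ of degree at most $n$ that satisfies (4.4) and $U_P(p)=0$. So $P=cP_n$ and $cU_n(p)=0$. Since $p\notin Z_\beta$ and $U_0>0$, we get $c=0$. Lemma 4.2 gives $a=0$.

(b) The function $\psi_m$ has parity $(-1)^m$ in $x_2$, and $B$ preserves parity. Hence $a_m=b_m=0$ for odd $m$, and $M_{mj}=0$ for odd $m+j$. We apply Lemma 4.2 to the even indices, with $\nu_m=2m$.

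A vanishing combination of rows now defines an even $P$ of degree at most $2n$, with $U_P(0)=0$ and $\int\beta s^{2j}U_P\,ds=0$ for $j<n$. The odd moments vanish by parity, so $P=cP_{2n}$. If $c\ne0$, then $U_{2n}$ is even and vanishes at $0$, so the number of its boundary zeros cannot be $2n$. This contradicts Theorem 4.1. Thus $a=0$ in this case too. ∎

## 5. Example

Let $p=0$, $w^0=0$, $T>0$ and $\varepsilon>0$. Let $h$ be a weight equal to $r/(\ln r)^a$ for large $r$, where $a\ge0$. It is regular, and it satisfies (3.2) iff $a\le1$. Consider the targets

$$w_1^T(x)=x_2e^{-|x|^2},\qquad w_2^T(x)=(x_2^2-x_1^2)e^{-|x|^2}.$$

**No leak.** For $\beta=0$ all reachable states are radial [6]. Both targets are orthogonal to the radial functions in $L^2_{-h}$, so no control does better than $u=0$.

Adding finitely many control points does not give density even on a small open set. Indeed, in the coordinates $\xi=|x|^2$, $\zeta=x_2$ on $\Omega$, a function radial about $p_i$ depends only on $\xi-2p_i\zeta$. So all reachable states, and their local limits, are annihilated by $\prod_i(\partial_\zeta+2p_i\partial_\xi)$.

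**A symmetric leak.** Let $\beta=\varepsilon\mathbf 1_{[-\varepsilon,\varepsilon]}$ and $a\le1$. By Theorem 3.5, $w_2^T$ is approximately reachable in $L^2_{-h}$, and $w_1^T$ is not.

**A one-sided leak.** Let $\beta=\varepsilon\mathbf 1_{[0,\varepsilon]}$. Then $Z_\beta\subset(0,\varepsilon)$, so $p\notin Z_\beta$. For $a\le1$, every element of $L^2_{-h}$ is approximately reachable. For $a>1$, the closure of the reachable set has infinite codimension, even after finitely many boundary point controls are added.

## 6. Proofs of theorems and auxiliary statements

We use the Denjoy–Carleman theorem [11] in the following form. Let $Q_n=\rho_1\cdots\rho_n$, where $\rho_n>0$ is nondecreasing and $\sum1/\rho_n=\infty$. If a smooth function on an interval satisfies $|f^{(n)}|\le C^{n+1}Q_n$ for all $n$, and its Taylor series at one point is zero, then $f=0$.

**Lemma 6.1.** *Let $\beta\ne0$, let $h$ be a regular weight satisfying (3.2), and let $\varphi\in L^2_h$. Then $\varphi$ is rapidly decreasing. If the series (4.6) is zero, then $\varphi=0$.*

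*Proof.* **Step 1: moments.** Changing $h$ on a bounded interval, we may assume that $h(e^\tau)$ is convex for all $\tau$. Then $\nu(r)=rh'(r+)$ is nondecreasing and right-continuous. By Fubini's theorem and (3.2), $\int_1^\infty\nu(r)r^{-2}dr=\infty$. So $r_n=\min\{r\ge1:\nu(r)\ge n\}$ is finite, and

$$\sum_{n\ge1}\frac1{r_n}=\int_1^\infty\frac{\lfloor\nu(r)\rfloor}{r^2}\,dr=\infty.$$

The maximum $\mu_n=\max_{r\ge1}r^ne^{-h(r)}$ is attained at $r_n$. Hence $\mu_n\le r_n\mu_{n-1}$.

Put $\rho_n=\max\{n,r_{n+2}\}$ and $Q_n=\rho_1\cdots\rho_n$. Then

$$\mu_{n+2}\le\mu_2Q_n,\qquad n!\le Q_n,\qquad Q_jQ_{n-j}\le Q_n.$$

Moreover, $\sum1/\rho_n=\infty$. Indeed, convergence and monotonicity would give $n/\rho_n\to0$, so that $\rho_n=r_{n+2}$ for large $n$, a contradiction.

Since all $\mu_n$ are finite, $\varphi$ is rapidly decreasing. By the Cauchy–Schwarz inequality, uniformly in $s\in\Gamma$,

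$$\int_\Omega|x-s|^n\big(1+\big|\ln|x-s|\big|\big)|\varphi(x)|\,dx\le C\big\|(1+|x-s|)^{n+2}\varphi\big\|\le C^{n+1}Q_n.\tag{6.1}$$

**Step 2: from formal series to real frequencies.** For real $k$ we have $E^1(r,-k^2)=J_0(kr)$ and

$$\pi E^0(r,-k^2)=J_0(kr)\ln\frac dr+\Theta(kr),\qquad\Theta(\rho)=\sum_j\eta_j\frac{(-\rho^2/4)^j}{(j!)^2}.$$

For $\rho>0$,

$$\Theta(\rho)=\Big(\ln\frac\rho2+\gamma\Big)J_0(\rho)-\frac\pi2Y_0(\rho).$$

Thus $J_0$ and $\Theta$ are entire functions of exponential type $1$ that are bounded on $\mathbb R$. By Bernstein's inequality, all their derivatives have a common bound on $\mathbb R$. Hence

$$|\partial_k^nE^i(r,-k^2)|\le Cr^n(1+|\ln r|).$$

By (6.1), the functions

$$f^i(k)(s)=\int_\Omega E^i(|x-s|,-k^2)\varphi(x)\,dx$$

belong to $C^\infty(\mathbb R;X)$ and satisfy $\|\partial_k^nf^i\|_X\le C^{n+1}Q_n$. Their Taylor series at $0$ are $F^i(-k^2)$.

Given $\varrho>0$, choose a nonzero polynomial $\Pi$ such that $\Pi(k)B(-k^2)$ is holomorphic near $[-\varrho,\varrho]$. By Cauchy's estimates and Leibniz's rule, the function

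$$\Pi(k)\big[f^1(k)-S^1(-k^2)B(-k^2)f^0(k)\big]$$

satisfies bounds of the same form on $[-\varrho,\varrho]$. Its Taylor series at $0$ is $\Pi(k)g(-k^2)=0$, so it vanishes by the Denjoy–Carleman theorem. Therefore

$$f^1(k)=S^1(-k^2)B(-k^2)f^0(k)\tag{6.2}$$

for every real $k$ such that $-k^2$ is not a pole of $B$.

**Step 3: the resolvent has no jump.** Let $O$ be the set of $k>0$ such that $-k^2$ is not a pole of $B$ and $\pm ik\notin\Sigma$. It is open, and its complement in $[0,\infty)$ is countable.

On compact subsets of $\{\operatorname{Re}\kappa\ge0,\ \kappa\ne0\}$ we have $|\partial_\kappa E_\kappa(r)|\le C(1+r)$. So $R_\kappa\varphi|_\Gamma$ extends continuously to this set, with values in $X$. For $k\in O$, (6.2) shows that its value at $\kappa=\pm ik$ is

$$f^0(k)+\ell(\pm ik)f^1(k)=(1+S_{\pm ik})B(-k^2)f^0(k).$$

By (2.2), $v_z|_\Gamma$ has the same limit $B(-k^2)f^0(k)$ as $z\to-k^2$ from either half-plane. The convergence is locally uniform in $k\in O$.

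Fix $s\in\Gamma$. By Lemma 2.1(i) and the spectral theorem,

$$v_z(s)=\int_{[0,\infty)}\frac{\lambda+1}{\lambda+z}\,dm_s(\lambda),\qquad m_s(\mathcal E)=\big((A+1)^{-1}\mathbf 1_{\mathcal E}(A)\varphi\big)(s),$$

where $m_s$ is a finite complex measure. By Stieltjes inversion, $m_s$ vanishes on $\{k^2:k\in O\}$, so it is concentrated on a countable set. It has no atoms by Lemma 2.1(iv). Thus $m_s=0$, and $v_z=0$ on $\Gamma$ for all $z>0$.

**Step 4: unique continuation.** By (2.2), $R_\kappa\varphi=0$ on $\Gamma$ for all $\kappa>0$. By uniqueness of the Laplace transform, the free solution $W(\cdot,t)=e^{t\Delta}\varphi$ on $\mathbb R^2$ vanishes on $\Gamma$ for all $t>0$. It is analytic in $x$, so it vanishes on the whole line $x_1=0$. On this line the odd $x_1$-derivatives vanish by symmetry, and

$$\partial_{x_1}^{2n}W=(\partial_t-\partial_{x_2}^2)^nW=0.$$

Hence $W=0$, and so $\varphi=0$. ∎

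*Proof of Theorem 3.4.* Apply Theorem 4.4(a) and Lemma 6.1. ∎

In the remaining proofs we use the following consequence of (3.1), (2.4) and analyticity in time. For $\varphi\in L^2(\Omega)$,

$$\varphi\ \text{annihilates}\ \mathcal R_T(0)\iff y(t)=0\ \text{ for all }t>0\iff v_z(p)=0\ \text{ for all }z>0.\tag{6.3}$$

With several controls, the last two conditions are imposed at every $p_i$.

*Proof of Theorem 3.5.* Take $\Gamma=-\Gamma$. The reflection $x_2\mapsto-x_2$ commutes with $A$, so all states in $\mathcal R_T(0)$ are even in $x_2$. Let $\varphi\in L^2_h$ be even in $x_2$ and annihilate them. By (6.3), Theorem 4.4(b) and Lemma 6.1, $\varphi=0$. The Hahn–Banach theorem completes the proof. ∎

*Proof of Theorem 3.6.* We construct an infinite-dimensional subspace of $L^2_h$ that annihilates $\mathcal R_T(0)$.

**Step 1: waves vanishing at the control points.** Choose distinct points $s_0,\dots,s_N\in\Gamma$ and a nondegenerate compact interval $\Lambda\subset(0,\infty)$ with $(-i\Lambda)\cap\Sigma=\emptyset$. Put

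$$e_j^0(x,k)=J_0(k|x-s_j|),\qquad e_j=e_j^0-S_{-ik}(1+S_{-ik})^{-1}(e_j^0|_\Gamma).\tag{6.4}$$

These functions are holomorphic in $k$ in a connected neighbourhood of $\Lambda$. They are bounded and continuous on $\mathbb R^2\times\Lambda$. They satisfy $e_j=e_j^0-S_{-ik}e_j$, and hence

$$(-\Delta-k^2)e_j+2\beta e_j\,\delta(x_1)=0.\tag{6.5}$$

The $N$ equations $\sum_{j=0}^Nc_j(k)e_j(p_i,k)=0$ have $N+1$ unknowns. Cramer's rule, applied to a maximal minor that is not identically zero, gives a holomorphic solution $c\not\equiv0$. Put $e=\sum_jc_je_j$.

If $e(\cdot,k)=0$ for some $k\in\Lambda$, then $\sum_jc_j(k)e_j^0(\cdot,k)=0$. Taking the Fourier transform gives $\sum_jc_j(k)\exp(-is_j\xi_2)=0$ on the circle $|\xi|=k$, so $c(k)=0$. Therefore $e(x^*,\cdot)\not\equiv0$ for some point $x^*$.

**Step 2: a cut-off function.** Put $\tilde h(r)=h(18r)+\sqrt r$. For a large integer $n_0$, define $r_n$ by $\tilde h(r_n)=n+n_0$, $n\ge0$. Since (3.2) fails, we can choose $n_0$ so that

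$$\sum_{n\ge0}\frac1{r_n}\le\int_{r_0}^\infty\frac{\tilde h(r)}{r^2}\,dr<|\Lambda|.$$

In particular, $n/r_n\to0$. By [9, Theorem 1.3.5], the infinite convolution of normalized indicators of intervals of lengths $1/r_n$, suitably translated, is a smooth function $\chi$ supported in $\Lambda$, with

$$\int\chi\,dk=1,\qquad|\chi^{(n)}|\le2^nr_0\cdots r_n.$$

Let $\Phi$ be holomorphic and bounded by $1$ in a fixed complex neighbourhood of $\Lambda$. For large $n$, Cauchy's estimates give $|\Phi^{(j)}|\le r_n^j$ on $\Lambda$ for all $j\le n$. So $|(\chi\Phi)^{(n)}|\le3^nr_n^{n+1}$. For large $t$, take the largest $n$ with $9r_n\le t$ and integrate by parts $n$ times. Since $n+n_0+1>\tilde h(t/9)$, we obtain

$$\Big|\int\chi(k)\Phi(k)\exp(\pm ikt)\,dk\Big|\le|\Lambda|\,r_n3^{-n}\le Ct\exp(-\tilde h(t/9)).\tag{6.6}$$

**Step 3: the annihilating functions.** For $q$ holomorphic near $\Lambda$, put

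$$\varphi_q(x)=\int\chi(k)q(k)e(x,k)\,dk.$$

This function is bounded and continuous. Recall that $\exp(\rho)K_0(\rho)$ is bounded for $|\rho|\ge1$, $|\arg\rho|\le3\pi/4$, and that $\pi iJ_0(\rho)=K_0(-i\rho)-K_0(i\rho)$ for $\operatorname{Re}\rho>0$.

Hence, for large $|x|$, the product $q(k)e(x,k)$ is a finite sum of terms $\Phi(k)\exp(\pm ik|x-s|)$ with $s\in\Gamma$, plus an integral of such terms over $s\in\Gamma$. The functions $\Phi$ are holomorphic and bounded in a fixed neighbourhood of $\Lambda$, uniformly in $x$ and $s$. As $|x|/2\le|x-s|\le2|x|$, estimate (6.6) gives

$$|\varphi_q(x)|\le C|x|\exp\big(-h(|x|)-\sqrt{|x|/18}\big).$$

Thus $\varphi_q\in L^2_h$. By (6.5) and Lemma 2.1(iii),

$$(A+z)^{-1}\varphi_q=\varphi_{q/(k^2+z)},\qquad z>0.\tag{6.7}$$

The right-hand side vanishes at every $p_i$. By (6.3), $\varphi_q$ annihilates $\mathcal R_T(0)$.

Since $e(x^*,\cdot)$ is analytic and not identically zero, $\chi e(x^*,\cdot)\not\equiv0$. By Weierstrass's theorem, $\varphi_q(x^*)\ne0$ for some polynomial $q$. So the space of all $\varphi_q$ is nonzero. It is invariant under $(A+1)^{-1}$ by (6.7). As $A$ has no eigenvalues, it is infinite-dimensional. ∎

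*Proof of Theorem 3.2 and Corollary 3.3.* Suppose that (3.2) holds. By (6.3) and Theorem 3.4, no nonzero element of $L^2_h$ annihilates $\mathcal R_T(0)$. So this space and its translates are dense in $L^2_{-h}$. If (3.2) fails, apply Theorem 3.6 with $N=1$.

For the corollary take $h(r)=r$. Restriction to $\omega$ maps $L^2_{-h}$ continuously onto $L^2(\omega)$. ∎

*Proof of Theorem 3.7.* Let $\Gamma$ be the given disc. The kernel is now $E_\kappa(r)=\exp(-\kappa r)/(2\pi r)$, which is entire in $\kappa$. The hypothesis gives

$$\|S_\kappa\|_{X\to X}\le d\,\exp(2\theta d)\|\beta\|_\infty\le\tfrac12,\qquad\operatorname{Re}\kappa\ge-2\theta.$$

Parts (i), (iii) and (iv) of Lemma 2.1 hold with two changes. To get continuity of $S_\kappa v_z$, one uses that traces of $H^1$ functions lie in $L^4(\Gamma)$. The constant $C/\kappa$ in (i) becomes $C\kappa^{-1/2}$. So $t^{-1/2}$ in (2.3) becomes $t^{-3/4}$, which is still integrable at $0$. Hence (3.1) and (6.3) remain valid.

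Define $e_j$ by (6.4) with $e_j^0=|x-s_j|^{-1}\sin(k|x-s_j|)$, and construct $c$ and $e$ as before. The functions $(1+S_{-ik})^{-1}(e_j^0|_\Gamma)$ and $c_j$ are holomorphic near the strip $|\operatorname{Im}k|\le2\theta$ and grow at most polynomially in it. The same Fourier argument, now on a sphere, gives a point $x^*$ with $e(x^*,\cdot)\not\equiv0$.

For $q$ holomorphic near the strip and of polynomial growth in it, put

$$\varphi_q(x)=\int_{\mathbb R}\exp(-k^2)q(k)e(x,k)\,dk.$$

For large $|x|$, shift the contour to $\operatorname{Im}k=\pm2\theta$ in the terms containing $\exp(\pm ik|x-s|)$. This gives $\varphi_q(x)=O(\exp(-2\theta|x|))$, so $\varphi_q\in L^2_h$.

For every $z>0$, the same integral with $q/(k^2+z)$ in place of $q$ is bounded and continuous. Hence (6.7) holds, and $\varphi_q$ annihilates $\mathcal R_T(0)$. By completeness of the Hermite functions, $\varphi_q(x^*)\ne0$ for some polynomial $q$. The space of all $\varphi_q$ is invariant under $(A+z)^{-1}$ for $z>4\theta^2$. As $A$ has no eigenvalues, this space is infinite-dimensional. ∎
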